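# Short Proofs and a Counterexample for the Interactive Top-k Query

Claude

*Autonomous unpublished manuscript*

**Abstract**—The interactive top-k query finds $s$ of a user's top-$k$ tuples, among $n$ tuples with $d$ attributes, by asking pairwise comparisons. Wang, Xie, Wong and Wei state two asymptotically optimal bounds on the number of questions. We prove the first, for $d=2$, at full strength by a single count: their algorithm 2DPI$^+$ asks at most $\lceil 2\log_2\frac{n}{k-s+1}\rceil$ questions. The second, $O(kd\log n)$ expected questions for UNIFY(CH2), is false. Already for $d=3$ and $k=1$, that algorithm can ask $\Omega(\log^2 n)$ expected questions under the assumptions of the original proof: a uniformly random utility vector, and ranking regions whose volumes are balanced up to a constant $c$. We give two repairs with short proofs. The claimed bound holds if every prefix of the insertion order is balanced. Under the original assumptions alone, a different rule, greedy volume halving, asks at most $15(d-1)\ln n+c\,d^{d-1}$ expected questions.

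**Index Terms**—top-k query, interactive query, hyper-plane arrangement.

## 1 INTRODUCTION

A traveler choosing among thousands of hotels can seldom say how much a shorter walk is worth in dollars. Shown two hotels, however, she can say which one she would book. The *Interactive Top-k Query (ITQ)* of Wang, Xie, Wong and Wei [1] uses such answers to find $s$ of her $k$ best options. Its cost is the number of questions.

Two theorems carry the optimality claims of [1]. Theorem 3 there says that algorithm 2DPI$^+$ asks $O(\log\frac{nk}{(k-s+1)^2})$ questions when $d=2$. Theorem 5 there says that algorithm UNIFY(CH2) asks $O(kd\log n)$ questions in expectation for general $d$. The latter is stated without hypotheses, but its proof assumes that the utility vector is uniformly random and that no ranking occupies too large a volume. We call such data *$c$-balanced* (Definition 1). This paper looks for simpler proofs of both theorems.

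**Contributions.**

- We prove the 2-dimensional theorem in full, with an explicit constant and without the $O(nk)$ bound on swaps used in [1] (Theorem 1). Optimality extends from fixed $k$ to all $k\le n/2$ (Corollary 1).
- We prove the $O(kd\log n)$ bound for UNIFY(CH2) in a few lines, under the stronger assumption that the prefixes of the insertion order are $c$-balanced (Theorem 2).
- We show that the bound fails on $c$-balanced data with $d=3$, for every hyper-plane selection strategy (Theorem 3).
- We prove that greedy volume halving asks $O(d\log n)+c\,d^{d-1}$ expected questions on all $c$-balanced data (Theorem 4).

Thus we do not prove Theorem 5 of [1] as stated, since it is false. Theorem 2 changes its hypothesis. Theorem 4 keeps the hypothesis, but changes the algorithm and has an additive term depending on $c$ and $d$.

Section 2 reviews earlier work and Section 3 fixes notation. Sections 4 and 5 treat two and higher dimensions, and Section 6 concludes. All proofs are in Appendix A.

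## 2 RELATED WORK

We group earlier work by how questions are chosen.

*Partition-based search.* Algorithm 2DPI$^+$ generalizes the algorithm of [2] for $s=1$. The idea that each partition consumes quadratically many swaps is from [1]. Our simplification is that the trivial bound of one swap per pair already gives the theorem.

*Random insertion.* The analysis of UNIFY(CH2) follows Jamieson and Nowak [3]. It uses their assertion that equally likely rankings induce equally likely rankings on a random subset. Bodini [4] showed that this assertion is false. For Euclidean rankings drawn uniformly from the realizable ones, he also showed that random insertion can cost order $d^{3/2}\log n$, which refutes the linear dependence on $d$. Theorem 3 instead refutes the dependence on $n$ in fixed dimension, for the volume distribution and top-1 stopping. Theorem 2 streamlines the counting of [1], [3] and makes the missing premise explicit. Worst-case linear lower bounds for related comparison problems appear in [3], [5].

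*Greedy splitting.* Halving the volume is due to Tong and Koller [6], and [1] names it as the goal of its heuristic HS3. Dasgupta [7] and Gonen, Sabato and Shalev-Shwartz [8] bound its cost relative to an optimal strategy. Nowak [9] gives logarithmic bounds for generalized binary search under other geometric conditions. Our Lemma 1 uses the known fact that Grünbaum's inequality [10] tolerates a small displacement from the centroid; see [11], [12]. We combine this fact with a count of decision-tree nodes.

Our counterexample perturbs the familiar grid construction of incidence geometry [13] and uses backwards analysis [14].

## 3 PROBLEM DEFINITION

### 3.1 Problem ITQ

Let $\mathcal D\subset(0,1]^d$ consist of $n$ points, where $n,d\ge2$. The user has an unknown vector $\boldsymbol u$ in the simplex $\mathcal U=\{\boldsymbol u\ge0:\sum_i u[i]=1\}$, and the utility of $\boldsymbol p$ is $\boldsymbol u\cdot\boldsymbol p$. A question reveals which of two points has the higher utility. As in [1], preferences between different points are strict. Identical points, if any, are ranked by index.

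**Problem 1 (ITQ [1]).** Given $1\le s\le k\le n$, use few questions to output $s$ of the $k$ points of highest utility.

We write $t=k-s+1$.

### 3.2 Geometric Foundation

Different points $\boldsymbol p_i,\boldsymbol p_j$ tie on a hyper-plane $h_{i,j}$. For $P\subseteq\mathcal D$, the hyper-planes of the pairs in $P$ divide the relative interior of $\mathcal U$ into open convex sets, the *regions of $P$*. There is one region for each realizable ranking of $P$. The *utility range* $\mathcal R$ is the open convex set of vectors consistent with the answers so far. Volume is normalized by $\mathrm{vol}(\mathcal U)=1$.

Put $N_a(m)=\sum_{j=0}^{a}\binom mj\le(m+1)^a$. We use three classical facts.

- **(F1)** $m$ hyper-planes divide an $a$-dimensional convex set into at most $N_a(m)$ regions [13].
- **(F2)** A hyper-plane through the centroid of a convex body leaves at least a fraction $1/e$ of its volume on each side [10].
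- **(F3)** Euler's function satisfies $\sum_{q\le T}\varphi(q)/q^2=\frac{6}{\pi^2}\ln T+O(1)$ [15]. This is needed only for the counterexample.

**Definition 1.** A set of $i$ points is *$c$-balanced* if each of its regions has volume at most $c/N_{d-1}\big(\binom i2\big)$.

For the whole set $\mathcal D$, this is exactly the assumption in the last part of the proof of Theorem 5 in [1].

In examples, we specify points by their utilities. Any finite family of affine functions on $\mathcal U$ may be used. The values at the vertices of $\mathcal U$ serve as coordinates, after a common positive scaling and shift into $(0,1]$.

## 4 TWO DIMENSIONAL ALGORITHM

When $d=2$, the space $\mathcal U$ is a segment and the utilities are lines over it. We recall algorithm 2DPI$^+$.

**Partition Construction.** The algorithm sweeps $\mathcal U$ and keeps the points in a queue sorted by decreasing utility. It handles crossings one at a time by swapping neighbors, and it discards a point after its $k$-th descent.

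A partition opens with the set $S$ of the first $k$ points. A point is struck from $S$ when it descends to position $k+1$. The swap that would strike a $t$-th point closes the partition, with that point retained, and the next partition opens. The last partition ends with the sweep. Every partition thus retains at least $s$ points.

**User Interaction.** Each boundary between partitions is a crossing of two points. Comparing them reveals the side on which $\boldsymbol u$ lies. Binary search finds the partition containing $\boldsymbol u$, and $s$ of its retained points are returned.

**Analysis.**

**Theorem 1.** For $d=2$, algorithm 2DPI$^+$ solves ITQ with at most $\lceil2\log_2(n/t)\rceil$ questions.

Since $t\le k\le n$, we have $n/t\le nk/t^2\le(n/t)^2$. Hence this is the bound of Theorem 3 in [1]. The finer count of partitions in [1] matters for the running time, but not for the order of the number of questions.

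**Corollary 1.** For $d=2$ and $k\le n/2$, every algorithm needs at least $\log_2(n/t)-1$ questions in the worst case. In this range, 2DPI$^+$ is therefore optimal up to a factor of 2 and an additive constant.

## 5 HIGH DIMENSIONAL ALGORITHMS

Throughout this section, $\boldsymbol u$ is uniformly distributed in $\mathcal U$.

### 5.1 Random Insertion

UNIFY(CH2) orders $\mathcal D$ at random as $\boldsymbol p_1,\dots,\boldsymbol p_n$. Let $P_i$ be the set of the first $i$ points, and let $X=\lceil8\sqrt{kd}\rceil$. The candidates of the initial stage are all hyper-planes of $P_X$. For $i>X$, the candidates of *stage $i$* are the $h_{i,j}$ with $j<i$.

While some candidate cuts $\mathcal R$, a selection strategy chooses one such candidate as the next question. When none does, the next stage begins. The algorithm stops once it has certified $s$ points as top-$k$ throughout $\mathcal R$. This happens at the latest when $\mathcal R$ is a region of $\mathcal D$.

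**Theorem 2.** Fix an order in which $P_i$ is $c$-balanced for all $X\le i<n$. With any selection strategy, UNIFY(CH2) asks at most $36kd+4c(d-1)\ln n$ questions in expectation.

The main calculation in [1] uses this premise with $c=1$. It infers the premise from the assumption that the regions of $\mathcal D$ have equal size, through the assertion of [3] discussed in Section 2. The next theorem shows that the conclusion itself fails when only $\mathcal D$ is balanced.

**Theorem 3.** Let $d=3$ and $k=s=1$. There are arbitrarily large $2^{13}$-balanced sets on which UNIFY(CH2), with any selection strategy, asks $\Omega(\log^2n)$ questions in expectation over $\boldsymbol u$ and the order.

Intuitively, the range in this example has $\Omega(\log n)$ sides on average. Random insertion moves each side slightly inward $\Omega(\log n)$ times and pays a question each time.

### 5.2 Greedy Halving

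Let HALVE be the following variant of UNIFY. All hyper-planes are candidates from the start. Among those cutting $\mathcal R$, it chooses one that maximizes the volume of the smaller side, breaking ties by a fixed rule. The stopping conditions are unchanged.

**Lemma 1.** Suppose every region of $\mathcal D$ has volume at most $\tau$. If $\mathrm{vol}(\mathcal R)>d^{d-1}\tau$, then some $h_{i,j}$ leaves at least a fraction $e^{-2}$ of the volume of $\mathcal R$ on each side.

**Theorem 4.** On every $c$-balanced set, and for all $s\le k$, HALVE solves ITQ with at most
$$15(d-1)\ln n+c\,d^{d-1}$$
questions in expectation.

Intuitively, large ranges shrink geometrically, and there are too few small ranges to contribute much.

**Remark.** Once $n$ is large in terms of $c$ and $d$, the bound is at most $15d\ln n$, whatever $k$ is. In particular, HALVE asks $O(\log n)$ expected questions on the sets of Theorem 3. So the optimality of UNIFY(CH2) claimed in Corollary 2 of [1] also fails. HALVE computes exact volumes, and we make no claim about its running time.

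## 6 CONCLUSION

The 2-dimensional guarantee of [1] follows from the fact that two lines cross at most once. The high-dimensional guarantee is false as stated. For a uniformly random utility vector, it can be repaired by assuming balanced prefixes, or by halving volumes on balanced data at an additive cost of $c\,d^{d-1}$. We do not know whether that cost can be made polynomial in $d$.

## APPENDIX A: PROOFS

**Proof of Theorem 1:** Two lines cross at most once. A discarded point therefore stays below the $k$ points that overtook it, and the first $k$ points of the queue are always the true top-$k$. The retained points stay among these throughout their partition, so the output is correct.

To close a partition, $t$ points starting at distinct positions in $\{1,\dots,k\}$ must each reach position $k+1$. This takes at least $1+2+\dots+t$ descents. Each swap causes exactly one descent, and discards cause none. There are at most $\binom n2$ swaps, so the number $m$ of partitions satisfies
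$$m-1\le\frac{n(n-1)}{t(t+1)}<\Big(\frac nt\Big)^2 .$$
Thus $m\le\lceil(n/t)^2\rceil$, and binary search asks at most $\lceil\log_2m\rceil\le\lceil2\log_2(n/t)\rceil$ questions. □

**Proof of Corollary 1:** Write $\boldsymbol u=(x,1-x)$. Give point $j$ the utility $2\theta_jx-\theta_j^2=x^2-(x-\theta_j)^2$, where $\theta_j=j/(n+1)$. The top-$k$ points are those with $\theta_j$ nearest to $x$. Hence each of the $n-k+1$ windows of $k$ consecutive indices occurs as the top-$k$ set.

A set of $s$ indices lies in at most $t$ windows. A correct decision tree therefore has at least $(n-k+1)/t\ge n/(2t)$ leaves, and depth at least $\log_2(n/t)-1$. □

**Proof of Theorem 2:** The initial stage asks at most $\binom X2\le36kd$ questions. Let $X\le i<n$ and $\mu=\binom i2$. If stage $i+1$ is reached, it starts with $\mathcal R$ equal to the region of $P_i$ containing $\boldsymbol u$. By (F1), applied inside a candidate hyper-plane, that candidate cuts at most $N_{d-2}(\mu)$ regions of $P_i$. It is therefore asked with probability at most $cN_{d-2}(\mu)/N_{d-1}(\mu)$.

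Summing the identity $(\mu+1)\binom\mu j=(j+1)\big[\binom\mu j+\binom\mu{j+1}\big]$ over $0\le j\le d-2$ gives
$$(\mu+1)N_{d-2}(\mu)\le2(d-1)N_{d-1}(\mu).$$
So the $i$ candidates cost at most $2c(d-1)i/\mu=4c(d-1)/(i-1)$ in expectation. Since $X\ge3$, the sum over $i$ is at most $4c(d-1)\ln n$. □

**Proof of Theorem 3:** Write $\boldsymbol u=(x,y,1-x-y)$, so that volume is twice the area in the $(x,y)$-plane. Let $g$ be a large integer, $m=g^6$ and $\varepsilon=g^{-5}$.

*The point set.* Take four groups of utility functions.

1. The functions $2\theta x-\theta^2$, for $\theta=(j-\frac12)/g^3$ and $1\le j\le g^3$.
2. The functions $x-j/m$ for $0\le j<m$, and the constants $l/m^2$ for $1\le l\le m$.
3. The same functions as in group 2, with $y$ in place of $x$.
4. The functions $F_\alpha=gy-\alpha x+\varepsilon\alpha^2$ for integers $1\le\alpha\le g$, and the constants $G_\beta=\beta$ for integers $|\beta|\le g$. Each is taken in $g^5$ *copies*, shifted by distinct constants in $[0,\varepsilon/4]$.

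Add a constant to each group so that different groups take values in disjoint intervals on $\mathcal U$, with group 1 highest. Ties then occur only within groups, and we omit these constants below. We have $m\le n\le8m$.

The top-1 point is the member of group 1 whose $\theta$ is nearest to $x$. So any point is top-1 only within a vertical strip of width $g^{-3}$.

Groups 2 and 3 produce a square grid of mesh $m^{-2}$, so every region of $\mathcal D$ has volume at most $2m^{-4}$. Since $N_2(\binom n2)\le n^4\le2^{12}m^4$, the set is $2^{13}$-balanced.

*Boxes.* Consider integers $q,a,b$ with
$$\sqrt g\le q\le g,\qquad1\le a<q/2,\qquad\gcd(a,q)=1,\qquad1\le b\le gq/4 .$$
Let $B\subset\mathcal U$ be the open axis-parallel square with center $(a/q,\,b/(gq))$ and half-side $\rho=1/(4gq)$. These boxes are pairwise disjoint. Indeed, distinct abscissae of centers differ by at least $1/(qq')>\rho+\rho'$. Centers with equal abscissae have the same $q$ and are at least $4\rho$ apart.

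Fix a box, and let $(\xi,\zeta)$ be coordinates measured from its center. With $\beta_\alpha=(b-\alpha a)/q$, we have $|\beta_\alpha|\le g$ and
$$F_\alpha-\beta_\alpha=g\zeta-\alpha\xi+\varepsilon\alpha^2.\tag{1}$$
Let $I$ be the set of $\alpha\in\{1,\dots,g\}$ for which $\beta_\alpha$ is an integer. This condition selects one residue class modulo $q$, so $|I|\ge\lfloor g/q\rfloor\ge g/(2q)$.

On $B$, the absolute value of (1) is at most $1/(2q)+g^{-3}$. Every integer other than $\beta_\alpha$ is at distance at least $1/q$ from $\beta_\alpha$. Also, copies of different $F_\alpha$ do not tie on $B$, because $x>1/(2g)>\varepsilon g^2+\varepsilon$ there. Hence the only ties of group 4 inside $B$ are between copies of $F_\alpha$ and $G_{\beta_\alpha}$ with $\alpha\in I$.

Let $B^*$ be the quadrant $\xi<0<\zeta$ of $B$. There (1) exceeds $\varepsilon$, so the copy of $F_\alpha$ wins each of these comparisons.

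*A likely event.* Fix $\boldsymbol u\in B^*$. Call a point *bad* if it belongs to group 1, or if it is $x-j/m$ or $y-j/m$ and the interval $[j/m,(j+1)/m]$ meets the corresponding projection of $B$. Every tie of groups 1–3 inside $B$ involves a bad point. There are at most $g^3+4\rho m+4\le2g^{4.5}$ bad points.

Fix $\alpha\in I$ and an integer $i$ with $g^{1.1}\le i\le g^{1.4}$. For large $g$ we have $i>X$. Let $E$ be the event that $P_i$ contains no bad point, and contains copies of both $F_\alpha$ and $G_{\beta_\alpha}$. For large $g$,
$$\Pr[\text{not }E]\le\frac{2g^{4.5}i}{n}+2\Big(1-\frac{g^5}{n}\Big)^i\le2g^{-0.1}+2e^{-g^{0.1}/8}\le\frac12 .$$
The event $E$ depends only on the set $P_i$, and given that set, $\boldsymbol p_i$ is uniform in it. Let $E_{\alpha,i}$ be the event that $E$ holds and $\boldsymbol p_i$ is the lowest copy of $F_\alpha$ in $P_i$. Then $\Pr[E_{\alpha,i}]\ge1/(2i)$.

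*The event forces a question in stage $i$.* Assume $E_{\alpha,i}$, and let $W$ be the region of $P_{i-1}$ containing $\boldsymbol u$. No bad point is present, so $W$ contains every vector of $B$ with the following property:

$(*)$ for each $\gamma\in I$, every copy of $F_\gamma$ in $P_{i-1}$ beats every copy of $G_{\beta_\gamma}$ in $P_{i-1}$.

In particular, $W$ contains $B^*$, whose width is $\rho\ge1/(4g^2)>g^{-3}$. So no point is top-1 throughout $W$. Up to the start of stage $i$ we have $\mathcal R\supseteq W$, and therefore the algorithm reaches that stage.

Let $\sigma$ be the shift of $\boldsymbol p_i$. Let $\boldsymbol p_j$ be the highest copy of $G_{\beta_\alpha}$ in $P_{i-1}$, and let $\sigma'$ be its shift. Define $\boldsymbol z$ by
$$\xi=2\varepsilon\alpha,\qquad g\zeta=\varepsilon\alpha^2+\sigma'-\sigma .$$
Both coordinates have absolute value at most $2g^{-4}<\rho$, so $\boldsymbol z\in B$. At $\boldsymbol z$, equation (1) becomes
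$$F_\gamma-\beta_\gamma=\varepsilon(\gamma-\alpha)^2+\sigma'-\sigma .$$
For $\gamma\ne\alpha$ this is at least $3\varepsilon/4$, which exceeds every shift. For $\gamma=\alpha$ it says that $\boldsymbol p_i$ ties with $\boldsymbol p_j$, while all copies of $F_\alpha$ in $P_{i-1}$ are strictly higher. Thus $\boldsymbol z$ satisfies $(*)$ and lies on $h_{i,j}$. Since $W$ is open, $h_{i,j}$ cuts $W\subseteq\mathcal R$. Stage $i$ therefore asks a question under any selection strategy.

*Summation.* For fixed $i$, the events $E_{\alpha,i}$ are disjoint. Given $\boldsymbol u\in B^*$, the expected number of questions is thus at least
$$|I|\sum_{g^{1.1}\le i\le g^{1.4}}\frac1{2i}=\Omega\Big(\frac gq\log g\Big).$$
Each $q$ contributes $\frac12\varphi(q)\lfloor gq/4\rfloor$ quadrants of volume $1/(8g^2q^2)$, and all quadrants are disjoint. By (F3), the overall expectation is
$$\Omega\Big(\log g\sum_{\sqrt g\le q\le g}\frac{\varphi(q)}{q^2}\Big)=\Omega(\log^2g)=\Omega(\log^2n).\qquad\square$$

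**Proof of Lemma 1:** Work in the $(d-1)$-dimensional affine hull of $\mathcal U$, with the centroid of $\mathcal R$ as origin. The convex set $\frac1d\mathcal R$ has volume greater than $\tau$, so it does not lie in a single region. Hence some $h_{i,j}$ contains a point $\boldsymbol z\in\frac1d\mathcal R$.

By convexity, the set $\boldsymbol z+(1-\frac1d)\mathcal R$ lies in $\mathcal R$. Its centroid is $\boldsymbol z$, and its volume is $(1-\frac1d)^{d-1}\mathrm{vol}(\mathcal R)\ge\mathrm{vol}(\mathcal R)/e$. Apply (F2) to this set and $h_{i,j}$. □

**Proof of Theorem 4:** Early stopping only saves questions, so let HALVE run until $\mathcal R$ is a region of $\mathcal D$. The whole ranking is then known. Let $M$ be the number of regions and $\tau$ their largest volume. By (F1) and Definition 1, we have $M\le n^{2(d-1)}$ and $1\le M\tau\le c$. Call a range *large* if its volume exceeds $d^{d-1}\tau$, and *small* otherwise.

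Suppose a run asks $L\ge1$ questions at large ranges. These are its first $L$ questions. By Lemma 1,
$$2\tau\le d^{d-1}\tau<(1-e^{-2})^{L-1}\le2e^{-L/e^2}.$$
Hence $L\le e^2\ln(1/\tau)\le e^2\ln M\le15(d-1)\ln n$.

The decision tree of HALVE is a full binary tree with $M$ leaves, so it has $M-1$ internal nodes. Each node is reached with probability equal to the volume of its range. The expected number of questions at small ranges is therefore at most $M\cdot d^{d-1}\tau\le c\,d^{d-1}$. □
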